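# Minimax Limits of Imputation in the Additive Partially Linear Model When the Missing Pattern Is Independent of the Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputation of missing covariates has been justified by assuming only that the missing pattern is independent of the covariates, so that it may depend on the regression error. We determine what this assumption allows for a linear coefficient in the additive partially linear model. The covariate distribution and the pattern probabilities are treated as known. Uniform root-$n$ estimation is impossible unless the coefficient can be recovered from what is observed under every pattern. If the pattern explains at most $\delta^2$ of the error variance, and the bound on the total variance is large enough, the minimax mean square error converges to $\delta^2V$. Here $V$ is given by the summed autocovariances of a Markov chain that repeatedly erases and re-imputes the covariates. Repeated imputation approaches this limit, whereas a single imputation can miss it by an infinite factor. We also consider Gaussian linear covariates that are independent of the nonlinear ones, each sometimes observed and sometimes missing. With bounded conditional variance, the minimax mean square error is then of order $1/\log n$, and we find its exact constant. An elementary example shows that the consistency lemma of Zhan, Li and Zhang (2022) needs an additional assumption.

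***Key words—*** missing covariates, nonignorable missingness, partially linear regression, minimax lower bound, Gibbs sampler

## 1 Introduction

In clinical data the response is often recorded for everyone, while the available covariates change from subject to subject. A natural remedy is to replace each unobserved term of the regression function by its conditional expectation and then apply least squares. Lin et al. (2021)[13] developed this idea for linear regression. Zhan et al. (2022)[18] extended it to the additive partially linear model under the name PRIME.

The only condition that Zhan et al. place on the missing mechanism is their Assumption (A2): the pattern is independent of the covariates. They allow heteroscedastic errors, and they point out that the pattern may depend on the error. Their Lemmas 1 and 2 state consistency and root-$n$ normality for the linear coefficients, and their conclusion asks for a weaker assumption. This raises the question of what any method can achieve under (A2).

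Several lines of work are close to this question. Robins et al. (1994)[16] gave the efficiency theory for covariates missing at random, and Risebrow and Berrett (2026)[15] obtained minimax rates for linear regression with missing covariates. When all covariates are missing together, (A2) supplies the marginal laws of the response and the covariates among incomplete subjects, but not their joint law. This is the data combination problem of Cross and Manski (2002)[6] and D'Haultfœuille et al. (2025)[7]. Fankhauser and Peled (2026)[10] and Dunias (2026)[9] studied identified sets for regressions with nonignorably missing covariates. Ma et al. (2024)[14] found logarithmic rates under realisable contamination, which limits the departure from missingness completely at random. Verchand et al. (2026)[17] treated regression in that model, and [3] considers general patterns. We know of no minimax result under (A2) in this literature.

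In this article we obtain four results.

1. For an arbitrary covariate distribution, uniform root-$n$ estimation requires that the coefficient be recoverable from quantities observed under every pattern (Theorem 1).
2. Under bounds on the average error variance, we express the limiting minimax risk through a Markov chain defined by the patterns (Theorem 2). The more slowly this chain forgets the regression function, the smaller the risk.
3. For a Gaussian design that includes the covariate distribution simulated in [18], we compute the asymptotic minimax risk exactly (Theorem 3). With bounded conditional variance, $\sqrt{\log n}$ takes the place of $\sqrt n$.
4. In that design the logarithmic rate remains if the pattern is a function of the error alone. It also remains if the errors are normal and independent of the covariates (Theorem 4).

The pairing of a linear estimator with a symmetric two-point bound follows Donoho (1994)[8]; see also Armstrong and Kolesár (2021)[2]. We borrow an approximation argument from Kipnis and Varadhan (1986)[11]. The use of extreme covariate values is a form of identification at infinity, as in Chamberlain (1986)[5].

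Section 2 defines the chain and the repeated imputation method. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the supporting information.

## 2 Repeated imputation

### 2.1 The model and the imputation chain

Write $X=(W,Z)$, where $W$ contains the $p$ nonlinear covariates and $Z$ the $q$ linear ones. The model is
$$
Y=\mu(X)+\varepsilon,\qquad \mu(X)=\alpha+\sum_{j=1}^p g_j(W_j)+Z^\top\beta,\qquad E(\varepsilon\mid X)=0. \tag{1}
$$
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the law of $X$. The function $\alpha+\sum_jg_j$ belongs to a closed linear space $\mathcal G$ that contains the constants. For example, $\mathcal G$ may be a fixed spline space. If $W$ has a density bounded away from zero and infinity on a cube, $\mathcal G$ may consist of all square integrable additive functions. Put $\mathcal M=\mathcal G+\{Z^\top\beta\}$. The target is $\theta(\mu)=a^\top\beta$ for a fixed $a\ne0$.

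Let $C$ be the random set of observed covariates, so that each subject supplies $(Y,C,X_C)$. Write $\pi_c=P(C=c)$, and consider only patterns with $\pi_c>0$. Define
$$
P_cf=E\{f(X)\mid X_c\},\qquad T=\sum_c\pi_cP_c .
$$
Thus $P_Cf$ is the imputed value of $f(X)$. The operator $T$ is self-adjoint with $0\le T\le I$; operators of this form also occur in [16].

The operator $T$ is the transition operator of a stationary chain $X^{(0)},X^{(1)},\ldots$. At each step the chain draws a pattern, erases the corresponding missing covariates, and redraws them from their conditional distribution. This block Gibbs sampler resembles imputation by chained equations [4], without the response. Set
$$
\mathcal I_m(f)=\sum_{k=1}^m\langle f,T^kf\rangle=\sum_{k=1}^mE\{f(X^{(0)})f(X^{(k)})\},\qquad \mathcal I(f)=\lim_{m\to\infty}\mathcal I_m(f)\in[0,\infty].
$$

Let $T^\infty$ be the orthogonal projection onto $\{f:Tf=f\}$. These are the functions that can be computed under every pattern. If the law of $X$ is equivalent to the product of its marginals, they are the functions of the covariates that are never missing.

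### 2.2 The method

With exact conditional expectations, the population version of PRIME minimizes $E(Y-P_Cf)^2$ over $f\in\mathcal M$. More generally, put $G_m=I+T+\cdots+T^{m-1}$ and define $\mu_m\in\mathcal M$ by
$$
E\{(Y-P_C\mu_m)\,P_CG_mf\}=0\qquad\text{for all }f\in\mathcal M. \tag{2}
$$
The case $m=1$ is population PRIME. For larger $m$, the instruments are imputed up to $m$ times.

Under (B2) and (B3) below, $\langle f,TG_m\tilde f\rangle$ is an equivalent inner product on the closed space $\mathcal M$. Hence (2) has a unique solution, and $\theta$ has a Riesz representer $f_m\in\mathcal M$ for this inner product. With $h_m=G_mf_m$,
$$
\theta(f)=\langle f,Th_m\rangle\quad(f\in\mathcal M),\qquad \theta(\mu_m)=E(Y\,P_Ch_m). \tag{3}
$$
We estimate $\theta(\mu_m)$ by $\hat\theta_m=n^{-1}\sum_iY_i\,(P_{C_i}h_{m,n})(X_i)$, where $h_{m,n}$ is $h_m$ clipped to $[-n^{1/4},n^{1/4}]$.

## 3 Minimax properties

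Fix $M>0$ and $0<\delta\le\sigma$. We use the following assumptions.

(B1) The subjects are i.i.d., model (1) holds with $\mu\in\mathcal M$ and $\|\mu\|\le M$, and $C$ is independent of $X$.

(B2) $E|Z|^2<\infty$, and $v^\top Z\notin\mathcal G$ for every $v\ne0$.

(B3) For some $\lambda\in(0,1)$, $\langle f,Tf\rangle\ge\lambda\|f\|^2$ for all $f\in\mathcal M$, and $M^2\ge\sigma^2/\lambda$.

(B4) $Z\sim N(0,\Sigma)$ is independent of $W$, $\Sigma$ is nonsingular, and each $Z_j$ is observed with probability strictly between 0 and 1.

Assumption (B1) imposes (A2) of [18] on the whole pattern. Assumption (B2) says that complete data would identify $\beta$. The first part of (B3) holds whenever complete cases have probability at least $\lambda$. Assumption (B4) is used only in Theorems 3 and 4; a nonzero mean of $Z$ can be absorbed in $\alpha$.

Put $b=E(\varepsilon\mid X,C)$. Fix the law of $X$ and the probabilities $\pi_c$, and consider two classes of laws satisfying (B1):
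$$
\mathcal P_\infty:\ E(\varepsilon^2\mid X)\le\sigma^2;\qquad\qquad \mathcal P_2:\ E\varepsilon^2\le\sigma^2,\ \ Eb^2\le\delta^2 .
$$
The quantity $Eb^2$ is the part of the error variance that the pattern explains, given $X$. Its bound is automatic when $\delta=\sigma$. The minimax risk is
$$
R_n(\mathcal P)=\inf_{\hat\theta}\sup_{\mathcal P}E\{\hat\theta-\theta(\mu)\}^2 .
$$
Estimators may use the law of $X$ and the $\pi_c$. Our lower bounds therefore also apply when these are unknown. Finally, with all suprema taken over $f\in\mathcal M$, define
$$
V_{\rm obs}=\sup_{\|T^\infty f\|\le1}\theta(f)^2,\qquad V_m=\sup_{\mathcal I_m(f)\le1}\theta(f)^2,\qquad V=\sup_{\mathcal I(f)\le1}\theta(f)^2 .
$$

**Lemma 1.** *Under (B1)–(B3), for each $m$, $\hat\theta_m-\theta(\mu_m)\to0$ in mean square, uniformly over $\mathcal P_2$. Moreover,*
$$
\sup_{\mathcal P_2}\{\theta(\mu_m)-\theta(\mu)\}^2=\delta^2\langle h_m,(T-T^2)h_m\rangle\le\delta^2V_m .
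$$

**Theorem 1.** *Under (B1) and (B2),*
$$
\liminf_{n\to\infty} nR_n(\mathcal P_\infty)\ge\sigma^2V_{\rm obs}/64 .
$$
*In particular, $nR_n(\mathcal P_\infty)\to\infty$ if $V_{\rm obs}=\infty$. If $V_{\rm obs}<\infty$, there is an $h\in L^2$, computable under every pattern, such that $n^{-1}\sum_ih(X_i)Y_i$ is unbiased. This estimator is root-$n$ consistent at each law in $\mathcal P_\infty$ with $E(h^2\mu^2)<\infty$.*

**Theorem 2.** *Assume (B1)–(B3).*

*(i) $V_m\downarrow V$ and $\limsup_nR_n(\mathcal P_2)\le\delta^2V$.*

*(ii) Suppose that $\sigma^2\ge(1+1/\lambda)\delta^2$. For every $f\in\mathcal M$ with $\mathcal I(f)\le\delta^2$, there are two laws in $\mathcal P_2$, with $\mu=f$ and $\mu=-f$, that give the same distribution of the observed data. Consequently $R_n(\mathcal P_2)\ge\delta^2V$ for all $n$, and*
$$
\lim_{n\to\infty}R_n(\mathcal P_2)=\delta^2V .
$$

If only the total variance is restricted, so that $\delta=\sigma$, part (ii) applies to a subclass. The limiting risk then lies between $\lambda\sigma^2V/(1+\lambda)$ and $\sigma^2V$. Thus a consistent estimator exists if and only if $\mathcal I(f)=\infty$ for every $f\in\mathcal M$ with $\theta(f)\ne0$.

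Under (B4), let $\Gamma=E\{(P_CZ)(P_CZ)^\top\}$ be the covariance matrix of the imputed linear covariates. For a set $S$ of linear covariates, put
$$
\rho_S=P(S\subseteq C),\qquad r_S^2=(1-\rho_S)/\rho_S ,
$$
with $r_S=\infty$ if $\rho_S=0$. Define the compact convex set and the constant
$$
\mathcal K=\{v\in\mathbb R^q:\ \|E(v^\top Z\mid Z_S)\|\le r_S\text{ for all }S\},\qquad V_{\rm tail}=\max_{v\in\mathcal K}(a^\top v)^2 .
$$

**Theorem 3.** *Assume (B1)–(B4).*

*(i) For every $\delta\le\sigma$,*
$$
\lim_{n\to\infty}R_n(\mathcal P_2)=\delta^2\,a^\top(\Gamma^{-1}-\Sigma^{-1})\,a>0,
$$
*and this equals the largest squared bias of population PRIME.*

*(ii) We have $0<V_{\rm tail}<\infty$ and*
$$
R_n(\mathcal P_\infty)=\{1+o(1)\}\,\frac{\sigma^2V_{\rm tail}}{2\log n}.
$$
*If complete cases have positive probability, the same formula holds when $E(\varepsilon^2\mid X)$ is required to equal $\sigma^2$.*

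**Theorem 4.** *Assume (B1)–(B4).*

*(i) The two displayed formulas in Theorem 3 remain valid if $\mathcal P_2$ and $\mathcal P_\infty$ are restricted to laws under which $C$ is an unspecified measurable function of $\varepsilon$.*

*(ii) If $\mathcal P_\infty$ is restricted to laws under which $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, the minimax risk is still of exact order $1/\log n$.*

**Remark 1.** The lower bounds in Theorems 3 and 4 use only laws with $\alpha=0$ and $g_j=0$. They therefore hold under any smoothness condition, and even when the nonlinear part is known. With uniform $W$, these laws meet all the distributional assumptions of [18].

**Remark 2.** Theorem 2(ii) also bounds the prediction error. Let $\tau$ be the infimum of the integrated autocorrelation time $1+2\mathcal I(f)/\|f\|^2$ over nonzero centered $f\in\mathcal M$. Under the conditions of that part, every estimator has $\sup_{\mathcal P_2}E\|\hat\mu-\mu\|^2\ge2\delta^2/(\tau-1)$ for every $n$.

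**Remark 3.** The bias of population PRIME is $E(b\,P_Ch_1)$. It vanishes if $b=0$, and more generally if $b$ is a function of $C$ alone. The latter holds when $(C,\varepsilon)$ is jointly independent of $X$, as in the homoscedastic Scenario 1 of [18]. The two restrictions in Theorem 4 imply joint independence when imposed together. Neither is enough alone.

## 4 Examples

### 4.1 Scenario 1: probit dependence on the error

Let $W\sim U[0,1]$, $Z\sim U[-1,1]$ and $\eta\sim N(0,1)$ be independent. Take $\mu=0$ and $\varepsilon=s(Z)\eta$ with $s(z)=2+z$. Suppose that $W$ is always observed, and that $Z$ is observed with probability $\Phi(\varepsilon)$. By symmetry, $Z$ is observed with probability $1/2$ given $X$, so (A2) holds.

The kernel imputations of $Z$ are local averages of independent, bounded, centered variables. They tend to zero in mean square. Stein's identity gives $E\{\varepsilon\Phi(\varepsilon)\mid Z\}=s^2/\sqrt{2\pi(1+s^2)}$. Hence the estimator $\dot\beta$ of [18] satisfies
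$$
\dot\beta\ \xrightarrow{P}\ \frac{E\{Z\varepsilon\Phi(\varepsilon)\}}{E\{Z^2\Phi(\varepsilon)\}}=6\,E\left[\frac{Z\,s(Z)^2}{\sqrt{2\pi\{1+s(Z)^2\}}}\right]>0=\beta .
$$
Thus Lemmas 1 and 2 of [18] do not hold under their stated assumptions.

### 4.2 Scenario 2: repeated imputation removes the bias

Let $(W_1,W_2,Z)$ have density $(1+\xi w_1w_2z)/8$ on $[-1,1]^3$, where $0<\xi<1$. Suppose that only $Z$ can be missing, and that it is observed with probability $\rho\in(0,1)$. Take $a=1$.

Write $Z=A+B$ with $A=E(Z\mid W)=\xi W_1W_2/3$. Then $TA=A$, $TB=\rho B$, and both terms are orthogonal to $\mathcal G$. By Lemma 1, the largest squared bias of population PRIME is
$$
\delta^2\,\frac{\rho(1-\rho)\|B\|^2}{(\|A\|^2+\rho\|B\|^2)^2}>0 .
$$
In contrast, $V_m\le1/(m\|A\|^2)\to0$. Here $V_{\rm obs}<\infty$, and Theorem 1 applies with $h=27W_1W_2/\xi$.

### 4.3 Scenario 3: identification through slow mixing

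Take $p=0$. Let $P(K=k)\propto(k+1)^{-4}$ for $k\ge0$, and put $Z=(\lfloor K/2\rfloor,\lceil K/2\rceil)$. The patterns are $\{1\}$, $\{2\}$ and $\{1,2\}$, and the target is $\beta_1+\beta_2$. The chain is irreducible, so $V_{\rm obs}=\infty$.

Each step changes $K$ by at most one. For $h=(K-N)_+$, this gives $\langle h,(I-T)h\rangle=O(N^{-3})$. If $\theta(f)\ne0$, then $|\langle f,h\rangle|$ is of order $N^{-1}$. When $\mathcal I(f)<\infty$, the spectral theorem gives
$$
\langle f,h\rangle^2\le\{\|f\|^2+\mathcal I(f)\}\,\langle h,(I-T)h\rangle ,
$$
which fails for large $N$. Hence $V=0$. Consistent estimation is possible although every covariate is sometimes missing, but a uniform root-$n$ rate is not.

### 4.4 Scenario 4: independent Gaussian covariates

In (B4), let $\Sigma=I$, let $W$ be always observed, and let each $Z_j$ be observed independently with probability $\rho$. Then $\Gamma=\rho I$. Since $|S|(\rho^{-1}-1)\le\rho^{-|S|}-1$, the set $\mathcal K$ is a cube. Therefore
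$$
R_n(\mathcal P_2)\to\delta^2\,\frac{1-\rho}{\rho}\sum_ja_j^2,\qquad R_n(\mathcal P_\infty)\sim\frac{\sigma^2}{2\log n}\,\frac{1-\rho}{\rho}\Big(\sum_j|a_j|\Big)^2 .
$$
The argument of Lemma 1 shows that complete-case least squares has largest squared bias $\delta^2(\rho^{-q}-1)\sum_ja_j^2$. Imputation thus reduces the worst-case bias by a factor exponential in $q$.

## 5 Conclusions

Independence of the pattern and the covariates is too weak to support root-$n$ inference in general, so it must be supplemented before it can be relaxed. It does limit the bias. PRIME has the smallest worst-case bias over $\mathcal P_2$ in the Gaussian design (B4), and repeated imputation can do better in other designs.

Some questions remain. Our upper bounds use the covariate distribution and the pattern probabilities, and we have not analyzed their plug-in versions. For non-Gaussian designs with $\delta=\sigma$, the limiting risk is determined only up to the factor $1+1/\lambda$. The mechanisms in Theorem 4(i) oscillate rapidly, and the minimax rate for mechanisms that are smooth in the error is open.

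## Supporting information

### S1 Proof of Lemma 1

We have $EY^2\le M^2+\sigma^2$. So the variance of $\hat\theta_m$ is at most $(M^2+\sigma^2)n^{-1/2}$. By (3), its mean differs from $\theta(\mu_m)$ by at most $(M^2+\sigma^2)^{1/2}\|h_{m,n}-h_m\|$, which tends to zero.

Since $C$ is independent of $X$, $E(P_Ch\mid X)=Th$ and $E(P_Ch-Th)^2=\langle h,(T-T^2)h\rangle$. Using (3) and $E(b\mid X)=0$,
$$
\theta(\mu_m)-\theta(\mu)=E(\varepsilon\,P_Ch_m)=E\{b\,(P_Ch_m-Th_m)\}.
$$
The Cauchy–Schwarz inequality bounds the square by $\delta^2\langle h_m,(T-T^2)h_m\rangle$. Equality holds when $\varepsilon$ is a suitable multiple of $P_Ch_m-Th_m$. Finally,
$$
(T-T^2)G_m^2=TG_m(I-T^m)\le TG_m,
$$
so $\langle h_m,(T-T^2)h_m\rangle\le\mathcal I_m(f_m)=V_m$. ∎

### S2 A pair of laws

Suppose two laws in $\mathcal P$ have targets $\pm\vartheta$, and their observed samples are at total variation distance $d$. Since $(x-\vartheta)^2+(x+\vartheta)^2\ge2\vartheta^2$, we have Le Cam's bound
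$$
R_n(\mathcal P)\ge\vartheta^2(1-d). \tag{4}
$$
The same argument applies to the loss $\|\hat\mu-\mu\|^2$.

Call a family $u=(u_c)$ in $L^2$ *hidden* if $P_cu_c=0$ for all $c$. Write $\bar u=\sum_c\pi_cu_c$.

**Lemma 2.** *Let $u$ be hidden, let $\Delta\in\mathcal M$, and put $e=\Delta-\bar u$. Draw $X$ and $C$ independently. Let $X'$ be a conditionally independent copy of $X$ given $(C,X_C)$. Given $(C,X,X')$, let $N$ have mean zero and a law that depends only on $(C,X_C)$. Define*
$$
Y^\pm=\pm\{u_C(X)-u_C(X')+e(X)\}+N .
$$
*Then $\mu=\pm\Delta$, $b=\pm(u_C-\bar u)$, and*
$$
E(\varepsilon^2\mid X)=\sum_c\pi_c\{(u_c-\bar u)^2+P_c(u_c^2)\}+E(N^2\mid X). \tag{5}
$$
*If the term $e(X)$ is deleted, the two laws of the observed data coincide.*

*Proof.* Given $(X,C)$, the variable $u_C(X')$ has mean $P_Cu_C=0$ and variance $P_C(u_C^2)$. This gives the three formulas. Given $(C,X_C)$, the vectors $X$ and $X'$ are exchangeable and independent of $N$. So $u_C(X)-u_C(X')$ is conditionally symmetric, which proves the last claim. ∎

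### S3 Proof of Theorem 1

Take $f\in\mathcal M$ with $\|T^\infty f\|\le1$. The function $f-T^\infty f$ lies in the closure of the range of $I-T$. Hence there is a bounded $h$ with $\|f-(I-T)h\|\le2$.

Apply Lemma 2 with
$$
s^2=\frac{\sigma^2}{32n},\qquad \Delta=sf,\qquad u_c=s(h-P_ch),\qquad N\sim N(0,\sigma^2/2).
$$
Then $\|e\|\le2s$. By (5), both laws belong to $\mathcal P_\infty$ for large $n$.

Conditioning on $(C,X,X')$ shows that each observed sample is within Kullback–Leibler divergence $n\|e\|^2/\sigma^2\le1/8$ of the common law obtained by deleting $e$. Pinsker's inequality gives $d\le1/2$. By (4), $nR_n(\mathcal P_\infty)\ge\sigma^2\theta(f)^2/64$ for large $n$. Now take the supremum over $f$.

If $V_{\rm obs}<\infty$, then $\theta(f)$ is a bounded linear functional of $T^\infty f$. So there is an $h=T^\infty h$ with $\langle h,f\rangle=\theta(f)$ on $\mathcal M$. Then $E(hY)=\theta(\mu)$ and $E(h^2Y^2)\le E(h^2\mu^2)+\sigma^2\|h\|^2$. ∎

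### S4 Proof of Theorem 2

(i) By (B3), the sets $\{f\in\mathcal M:\mathcal I_m(f)\le1\}$ are weakly compact. They decrease to $\{f\in\mathcal M:\mathcal I(f)\le1\}$, and $\theta$ is weakly continuous. Hence $V_m\downarrow V$, and the supremum defining $V$ is attained. Lemma 1 gives $\limsup_nR_n(\mathcal P_2)\le\delta^2V_m$ for every $m$.

(ii) Let $\nu$ be the spectral measure of $f$ for $T$. Then
$$
\int_{[0,1]}(1-x)^{-1}\,d\nu(x)=\|f\|^2+\mathcal I(f)<\infty ,
$$
so $\nu$ has no atom at 1. As in [11], consider the hidden families $u^{(m)}_c=G_mf-P_cG_mf$. The identity $E(h-P_Ch)^2=\langle h,(I-T)h\rangle$ gives
$$
E\big(u_C^{(m)}-u_C^{(l)}\big)^2=\int\frac{(x^m-x^l)^2}{1-x}\,d\nu(x)\to0\qquad(m,l\to\infty).
$$
The limit $u$ is hidden and satisfies
$$
\bar u=\lim_m(I-T^m)f=f,\qquad Eu_C^2=\|f\|^2+\mathcal I(f).
$$

Apply Lemma 2 with $\Delta=f$ and $N=0$. Since $e=0$, the observed laws coincide. Also $Eb^2=\mathcal I(f)\le\delta^2$, and (5) gives $E\varepsilon^2=\|f\|^2+2\mathcal I(f)$.

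Jensen's inequality for $x/(1-x)$, together with (B3), yields $\|f\|^2\le(1/\lambda-1)\mathcal I(f)$. Therefore $\|f\|\le M$ and $E\varepsilon^2\le(1+1/\lambda)\delta^2\le\sigma^2$. Both laws belong to $\mathcal P_2$, and (4) completes the proof. ∎

### S5 Proof of Theorem 3

Under (B4), each $P_c$ preserves functions of $Z$ and linear functions of $Z$. Since $\langle v^\top Z,T(\tilde v^\top Z)\rangle=v^\top\Gamma\tilde v$, we have $T(v^\top Z)=(\Sigma^{-1}\Gamma v)^\top Z$.

If $v^\top\Gamma v=0$, then $v^\top Z$ is uncorrelated with every $Z_j$, so $v=0$. If $v^\top(\Sigma-\Gamma)v=0$, then $v^\top Z$ is computable under every pattern, so again $v=0$. Thus $0<\Gamma<\Sigma$.

**Part (i).** Put $Q=a^\top(\Gamma^{-1}-\Sigma^{-1})a>0$. The representer in (3) is $h_1=(\Gamma^{-1}a)^\top Z$, because $Th_1=(\Sigma^{-1}a)^\top Z$. It satisfies $\langle h_1,(T-T^2)h_1\rangle=Q$. Lemma 1 gives the bias of PRIME and the upper bound.

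For the lower bound, let $h=\delta Q^{-1/2}h_1$ and $Y^\pm=\pm(h-P_Ch)$. Given $(C,X_C)$, this response is centered normal, possibly degenerate. So the observed laws coincide. Here $\mu=\pm(I-T)h$ and $\varepsilon=b=\pm(Th-P_Ch)$. It follows that
$$
E\varepsilon^2=\delta^2,\qquad \theta(\mu)=\pm\delta Q^{1/2},\qquad \lambda\|\mu\|^2\le\langle h,T(I-T)^2h\rangle\le\delta^2 .
$$
Both laws belong to $\mathcal P_2$, and (4) applies.

**Part (ii), upper bound.** Let $S$ range over the nonempty sets with $\rho_S>0$. Then $0<r_S<\infty$, and all singletons are included. So $\mathcal K$ is the unit ball of the norm $\max_S\|E(v^\top Z\mid Z_S)\|/r_S$, and $0<V_{\rm tail}<\infty$.

By the Hahn–Banach theorem, there are numbers $\kappa_S\ge0$ and standard normal variables $U_S$, linear in $Z_S$, such that
$$
a^\top v=\sum_S\kappa_S\operatorname{Cov}(U_S,v^\top Z)\quad\text{for all }v,\qquad \sum_S\kappa_Sr_S=V_{\rm tail}^{1/2}.
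$$
For a standard normal $U$, choose $t$ with $P(|U|>t)=(\log n)^2/n$. Then $t^2\sim2\log n$. Put
$$
\psi(x)=\frac{\operatorname{sign}(x)\,1\{|x|>t\}}{E(|U|\,1\{|U|>t\})},\qquad 
\hat\theta=\sum_S\frac{\kappa_S}{n\rho_S}\sum_{i=1}^nY_i\,\psi(U_{S,i})\,1\{S\subseteq C_i\}.
$$

We have $E\psi(U)=0$, $E\{U\psi(U)\}=1$ and $E|\psi(U)|\le1/t$. The first two identities give $E\{\mu\,\psi(U_S)\}=\operatorname{Cov}(U_S,Z^\top\beta)$. Also,
$$
|E(\varepsilon1\{S\subseteq C\}\mid X)|=|\operatorname{Cov}(\varepsilon,1\{S\subseteq C\}\mid X)|\le\sigma\rho_Sr_S .
$$
So the absolute bias of $\hat\theta$ is at most $\sigma V_{\rm tail}^{1/2}/t$. Since $E(Y^2\mid U_S)\le\sigma^2+M^2(1+U_S^2)$, its variance is $O[1/\{nP(|U|>t)\}]=O\{(\log n)^{-2}\}$. This proves the upper bound.

For the lower bound we need to correct an approximately hidden family in the supremum norm.

**Lemma 3.** *Under (B4) there is a $\gamma>0$ with the following property. Every bounded centered function $k$ of $Z$ equals $\bar u$ for some hidden family of functions of $Z$ with $\max_c\|u_c\|_\infty\le4\|k\|_\infty/\gamma$.*

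*Proof.* We first recall why the Gaussian Gibbs sampler has a spectral gap [1]. Let $\Pi_c$ be the restriction of $P_c$ to the linear functions $v^\top Z$. Since $\Gamma<\Sigma$, we have $\sum_c\pi_c\Pi_c\le(1-\gamma)I$ for some $\gamma>0$. On the Hermite polynomials of degree $j\ge1$, $P_c$ acts as $\Pi_c^{\otimes j}\le\Pi_c\otimes I^{\otimes(j-1)}$. Hence $\gamma\operatorname{Var}h\le\langle h,(I-T)h\rangle$ for all square integrable $h(Z)$.

Next we pass from the gap to an $L^1$ inequality, as in the easy half of Cheeger's inequality [12]. Let $Z'$ be one step of the chain from $Z$, and let $Z''$ be an independent copy of $Z$. For an indicator $h$, the gap inequality reads
$$
\gamma E|h(Z)-h(Z'')|\le E|h(Z)-h(Z')|.
$$
Integration over level sets extends this to all integrable $h$. Therefore
$$
|E(kh)|\le\|k\|_\infty E|h(Z)-h(Z'')|\le2\gamma^{-1}\|k\|_\infty\,E|h-P_Ch| .
$$
So $h-P_Ch\mapsto E(kh)$ is a well-defined bounded functional on a subspace of $L^1(C,Z)$. By the Hahn–Banach theorem it is represented by functions $\ell_c(Z)$ bounded by $2\|k\|_\infty/\gamma$. Put $u_c=\ell_c-P_c\ell_c$. Then $E(\bar uh)=E\{\ell_C(h-P_Ch)\}=E(kh)$ for all $h$, so $\bar u=k$. ∎

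**Part (ii), lower bound.** Let $v\in\mathcal K$ attain $V_{\rm tail}$. Now choose $t$ so that the set $D=\{z:z^\top\Sigma^{-1}z\le t^2\}$ has probability $1-1/(n\log n)$. Again $t^2\sim2\log n$. Put
$$
\Delta(z)=v^\top z/t,\qquad \zeta=\Sigma^{-1}z,\qquad S(z)=\{j:|\zeta_j|>t^{1/2}\}.
$$
All order symbols below are uniform in $z$ and in the pattern.

*Step 1: the size of $\Delta$.* On $D$, $|\Delta|\le(v^\top\Sigma v)^{1/2}$. Fix $z\in D$, write $S=S(z)$, and let $\zeta^S$ be $\zeta$ with its coordinates outside $S$ set to zero. Then $v^\top z=v^\top\Sigma\zeta^S+O(t^{1/2})$. If $r_S<\infty$, the definition of $\mathcal K$ gives
$$
|v^\top\Sigma\zeta^S|=|\operatorname{Cov}\{v^\top Z,(\zeta^S)^\top Z\}|\le r_S\{(\zeta^S)^\top\Sigma\zeta^S\}^{1/2}\le r_S\{t+O(t^{1/2})\}.
$$
Thus $|\Delta(z)|\le r_{S(z)}+o(1)$ on $D$. Let $w(z)$ be $\Delta(z)1_D(z)$ clipped to $[-r_{S(z)},r_{S(z)}]$. Then $\|w-\Delta1_D\|_\infty\to0$.

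*Step 2: an approximately hidden family.* Define
$$
u_c^0(z)=w(z)\,\frac{1\{S(z)\not\subseteq c\}}{1-\rho_{S(z)}} .
$$
If $S(z)$ is empty, then $w(z)=0$ and we set $u_c^0(z)=0$. These functions are bounded uniformly in $n$, and
$$
\sum_c\pi_cu_c^0=w,\qquad \sum_c\pi_c(u^0_c-w)^2\le1 . \tag{6}
$$
Indeed, the second sum equals $w^2\rho_S/(1-\rho_S)$ when $S=S(z)$ is nonempty.

For $j\notin c$, the variable $(\Sigma^{-1}Z)_j$ is independent of $X_c$. Chebyshev's inequality gives $P\{S(Z)\not\subseteq c\mid X_c\}\le\operatorname{tr}(\Sigma^{-1})/t$. Hence
$$
\|P_cu_c^0\|_\infty+\|P_c\{(u_c^0)^2\}\|_\infty\to0. \tag{7}
$$

*Step 3: the correction.* Put $k=\Delta1_D-\sum_c\pi_c(u_c^0-P_cu_c^0)$. This function is centered, because $D$ is symmetric. By Steps 1 and 2, $\|k\|_\infty\to0$. Let $u^1$ be the family that Lemma 3 provides for $k$, and set
$$
u_c=u_c^0-P_cu_c^0+u_c^1 .
$$
Then $u$ is hidden, $\bar u=\Delta1_D$, and $\max_c\|u_c-u_c^0\|_\infty\to0$.

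*Step 4: the two laws.* Apply Lemma 2 with $N=0$. By (5)–(7), $E(\varepsilon^2\mid X)\le1+o(1)$. After the responses are multiplied by a suitable factor $\sigma\{1-o(1)\}$, both laws belong to $\mathcal P_\infty$. Since $e$ vanishes on $D$, we have $d\le2nP(Z\notin D)\to0$. Now (4) gives
$$
R_n(\mathcal P_\infty)\ge\{1-o(1)\}\,\sigma^2V_{\rm tail}/t^2 .
$$

If complete cases occur, add a centered $N$ on those cases only. Its variance may depend on all of $X$, so it can be chosen to make (5) equal to $\sigma^2$. The choice is the same for both signs, and the bound on $d$ is unchanged. ∎

### S6 Proof of Theorem 4

The upper bounds follow from Theorem 3, since the classes are smaller.

(i) Fix $n$. Let $Y_0^\pm$ be either pair of responses from S5, multiplied by a constant slightly below one to leave room for more noise. Their regression functions are $\pm\Delta$, with $\Delta$ linear in $Z$. We encode the pattern in the added noise.

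Let $\varphi$ be a density proportional to a rescaling of $(\sin y/y)^4$, with variance small enough to fit in the room left. Its Fourier transform has compact support. Partition $[0,1)$ into intervals $J_c$ of positive length, and let $\chi_c$ be the 1-periodic extension of $1_{J_c}/|J_c|$. For a large integer $\omega$, consider
$$
\chi_c\{\omega(y-x)\}\,\chi_c\{\omega^2(y+x)\}.
$$
In either variable, this bounded function has period $1/\omega$ and average $1+O(1/\omega)$, uniformly in the other variable. Divide it by its average in $y$, and call the result $\Psi_c(y,x)$.

Given $(C,X,Y_0^\pm)$, draw the new response from
$$
y\mapsto\varphi(y-Y_0^\pm)\,\Psi_C\{y,\Delta(X)\}. \tag{8}
$$
For $j=0,1,2$, the function $y^j\varphi(y)$ is integrable and its Fourier transform has compact support. Its periodization with period $1/\omega$ is therefore constant for large $\omega$. So (8) is a probability density with mean $Y_0^\pm$ and the variance of $\varphi$. The functions $\mu$ and $b$ are unchanged, and the new laws stay in the class. The pattern is determined by $\omega\varepsilon$ modulo 1 under the plus sign, and by $\omega^2\varepsilon$ modulo 1 under the minus sign.

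We compare the observed laws pattern by pattern. If $\Delta$ is a function of $X_c$, then (8) applies the same randomization to the observed data under both signs. It cannot increase their total variation distance.

Otherwise $\Delta$ has a normal density given $X_c$. As $\omega\to\infty$, $\Psi_c(y,\cdot)\to1$ in the weak-* topology of $L^\infty$. The density of the new response given $(C=c,X_c)$ therefore converges pointwise to $E\{\varphi(y-Y_0^\pm)\mid C=c,X_c\}$. By Scheffé's lemma it converges in $L^1$. The limit is the old law convolved with $\varphi$, and convolution cannot increase the distance either.

For one subject, the old distance was at most $2/(n\log n)$. For large $\omega$ the new distance is thus at most $3/(n\log n)$. Apply (4), let $n\to\infty$, and then let the shrinking constant tend to one.

(ii) Choose $j$ with $(\Sigma^{-1}a)_j\ne0$, and let $U$ be $(\Sigma^{-1}Z)_j$ standardized. Then $\theta(U)\ne0$, and $U$ is independent of all covariates other than $Z_j$. Put $\rho=\rho_{\{j\}}$. Choose $s>0$ so that $N(s,\sigma^2)$ and $N(-s,\sigma^2)$ are at total variation distance at most $1-\rho$. Choose $t$ with $P(|U|>t)=1/(n\log n)$.

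Let $Y=\pm sU/t+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, and write $p^\pm(y\mid x)$ for the conditional densities. As in lower bounds for realisable contamination [14], we use their common part $p^0=\min(p^+,p^-)$. It has mass at least $\rho$ when $|U|\le t$. On that event, observe $Z_j$ with probability
$$
\frac{\rho\,p^0(Y\mid X)}{p^\pm(Y\mid X)\int p^0(y\mid X)\,dy}\le1 .
$$
When $|U|>t$, observe it with probability $\rho$. Draw the rest of the pattern from its conditional law given this indicator, independently of everything else. Then $C$ is independent of $X$ and has the prescribed law.

Restrict attention to $|U|\le t$. When $Z_j$ is observed, the two subdensities of $(X,Y)$ are equal. When it is missing, they are interchanged by the reflection $U\mapsto-U$ that fixes $Y$ and the other covariates, so their observed margins are equal. Hence $d\le1/\log n$. By (4), the risk is at least $\{1-o(1)\}\,s^2\theta(U)^2/(2\log n)$. ∎
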